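# A Simple Proof of Polyhedral Approximation for Closed Proper L-convex and M-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Murota proved that closed proper L-convex and M-convex functions of real variables can be approximated by polyhedral functions of the same type. We give a short proof that uses only the definitions and textbook convex analysis. The L-convex approximants come from one formula: shrink the argument slightly, round all coordinates with a common random threshold, and take the expected value of the function. After adding small constants, they decrease to the function at every point, and uniformly on each compact subset of its effective domain. This merges and strengthens Murota's two approximation theorems for the L-convex case. Conjugation gives the M-convex theorem, and the L♮- and M♮-convex versions follow by adding one variable.

**Keywords:** Discrete convex analysis, L-convex function, M-convex function, polyhedral approximation, randomized rounding

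## 1. Introduction

L-convexity and M-convexity are the two central notions of discrete convex analysis [7]. They were introduced on the integer lattice, and Murota and Shioura extended them first to polyhedral functions [9] and then to general convex functions of real variables [10, 11]. Murota [8] showed that the polyhedral functions approximate the general ones. For closed proper functions, his results are as follows.

- An L- or L♮-convex function is approximated by a nonincreasing sequence of polyhedral functions of its class, uniformly on compact subsets of the *relative interior* of its effective domain [8, Theorem 3.2].
- If that domain is compact, some sequence, not necessarily monotone, converges uniformly on the whole domain [8, Theorem 3.3].
- An M- or M♮-convex function is approximated by a nondecreasing sequence of polyhedral functions of its class, uniformly on compact subsets of its effective domain [8, Theorem 4.2].

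The proof in [8], the only earlier one we know, has three stages. Interpolation on dyadic grids handles the relative interior. Infimal convolution with a box, followed by a diagonal selection, handles the boundary. Conjugation handles M-convex functions. The argument quotes the convex extension theorem for discrete L♮-convex functions, a theorem on their continuous counterparts under infimal convolution, the two continuity theorems of [12], and the conjugacy theorems of [9, 10].

This paper proves all three results without quoting any theorem of discrete convex analysis. The trouble with interpolation is that a boundary point of the domain may have neighboring grid points outside the domain. We avoid this by shrinking before rounding. For a suitably normalized L-convex function $g$, put

$$G(p)=\int_0^1 g\left(\frac{\lfloor (m^2-m)p+t\mathbf 1\rfloor}{m^2}\right)dt .$$

Consider a polyhedron defined by constraints $p_i-p_j\le\gamma_{ij}$ with $\gamma_{ij}\ge0$. For large $m$, shrinking by the factor $1-1/m$ gives each constraint with $\gamma_{ij}>0$ enough slack to absorb the rounding error. Constraints with $\gamma_{ij}=0$ survive because rounding is monotone. Such polyhedra exhaust the effective domain of $g$, so one construction treats the interior and the boundary together. It yields convergence at *every* point, and the convergence of the conjugates is then an interchange of two suprema.

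Several ingredients are borrowed. Without the shrinking factor, $G$ is the usual interpolation by Lovász extensions [6, 7], whose convexity was also studied by Kawasaki [4]. Reaching M-convex functions through conjugation and Dini's theorem is Murota's idea [8]. The facts in Section 2 are known, and we include short proofs so that no part of the work is left to a citation. What we add is the combination of shrinking with an exhaustion of the domain, together with a direct bound that replaces the continuity theorem for M-convex functions. The converse statements on limits in [8, Theorems 3.1 and 4.1] are neither used nor discussed here.

Section 2 collects definitions and basic facts. Section 3 treats L-convex functions (Theorem 3.1), and Section 4 treats M-convex functions (Theorem 4.1).

## 2. Preliminaries

Let $N=\{1,\dots,n\}$. For $A\subseteq N$, write $\chi_A$ for its characteristic vector and $x(A)=\sum_{i\in A}x_i$. Put $\chi_i=\chi_{\{i\}}$, $\chi_0=\mathbf 0$ and $\mathbf 1=\chi_N$. The operations $\vee$ (maximum), $\wedge$ (minimum) and $\lfloor\cdot\rfloor$ act componentwise, and $\|\cdot\|$ is the Euclidean norm. The sets $\mathrm{supp}^+(x)$ and $\mathrm{supp}^-(x)$ consist of the indices of the positive and the negative components of $x$.

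### 2.1. Convex functions

All functions take values in $\mathbb R\cup\{+\infty\}$, and $\operatorname{dom}f$ is the set where $f$ is finite. A function is *proper* if this set is nonempty, *closed* if it is lower semicontinuous, and *polyhedral* if its epigraph is a nonempty convex polyhedron. The *conjugate* of $f$ is $f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}$.

We use the following standard facts from [13].

- **(C1)** If $f$ is closed proper convex, so is $f^\bullet$, and $f^{\bullet\bullet}=f$ (Theorem 12.2).
- **(C2)** The conjugate of a polyhedral function is polyhedral. A convex set that is a finite union of polyhedra is a polyhedron (Theorems 19.2 and 19.6).
- **(C3)** If $f$ is closed proper convex and $\varepsilon>0$, then $h=(f+\varepsilon\|\cdot\|^2)^\bullet$ is finite and continuously differentiable, and $\nabla h(p)$ attains the supremum defining $h(p)$ (Corollary 13.3.1 and Sections 23–26).

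We also use Dini's theorem: on a compact set, monotone pointwise convergence of continuous functions to a continuous function is uniform.

**Proposition 2.1** (Gale, Klee and Rockafellar [2])**.** *If a closed convex function $f$ is finite on a polytope $Q$, then its restriction to $Q$ is continuous.*

*Proof.* On $Q$ we have $f\le c$, where $c$ is the largest value of $f$ at a vertex. Fix $x\in Q$, and choose $\delta>0$ so that the constraints of $Q$ that are slack at $x$ hold within distance $\delta$ of $x$. Then $x+\delta(y-x)/\|y-x\|\in Q$ for all $y\in Q\setminus\{x\}$. If $\|y-x\|\le\delta$, convexity gives
$$f(y)\le f(x)+(c-f(x))\|y-x\|/\delta .$$
This is upper semicontinuity at $x$, and lower semicontinuity is assumed. □

### 2.2. L-convex functions

**Definition 2.1.** A convex function $g$ is *L-convex* if, for some $r\in\mathbb R$, called its *slope*,
$$g(p)+g(q)\ge g(p\vee q)+g(p\wedge q),\qquad g(p+\alpha\mathbf 1)=g(p)+\alpha r \tag{2.1}$$
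for all $p,q\in\mathbb R^n$ and $\alpha\in\mathbb R$. The first condition is *submodularity*. A convex function $g$ is *L♮-convex* if
$$g(p)+g(q)\ge g((p-\alpha\mathbf 1)\vee q)+g(p\wedge(q+\alpha\mathbf 1))\qquad(p,q\in\mathbb R^n,\ \alpha\ge0). \tag{2.2}$$

The *lift* of $g$ is the function $\tilde g(p_0,p)=g(p-p_0\mathbf 1)$ on $\mathbb R^{1+n}$. Inequality (2.2) is submodularity of $\tilde g$ at the pair $(0,p)$, $(\alpha,q+\alpha\mathbf 1)$. Every pair has this form after an interchange and a common shift along the all-one vector. Hence $g$ is L♮-convex if and only if $\tilde g$ is L-convex, and the L-convex functions of slope $0$ on $\mathbb R^{1+n}$ are exactly these lifts.

Convexity need not be checked separately in the following situation (cf. [11]).

**Proposition 2.2.** *A closed function $G$ satisfying (2.1) is convex.*

*Proof.* Let $p,q\in\operatorname{dom}G$. The pairs $(u,v)$ with $u+v=p+q$ and $G(u)+G(v)\le G(p)+G(q)$ form a nonempty closed set. Choose one that minimizes $\|u-v\|$.

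By (2.1), the pair $((u\vee v)-\beta\mathbf 1,\ (u\wedge v)+\beta\mathbf 1)$ lies in the same set. Its difference has components $|u_i-v_i|-2\beta$, so it is a closer pair for small $\beta>0$ unless $u=v$. Thus $u=v=(p+q)/2$. So $G$ is midpoint convex and, being closed, convex. □

### 2.3. M-convex functions

**Definition 2.2.** A convex function $f$ is *M♮-convex* if, for all $x,y\in\operatorname{dom}f$ and $i\in\mathrm{supp}^+(x-y)$, there is $j\in\mathrm{supp}^-(x-y)\cup\{0\}$ such that $e=\chi_i-\chi_j$ satisfies
$$f(x-\beta e)+f(y+\beta e)\le f(x)+f(y)\quad\text{for all sufficiently small }\beta>0. \tag{2.3}$$
It is *M-convex* if $j$ can always be taken in $\mathrm{supp}^-(x-y)$.

Since $\langle e,x-y\rangle>0$, a small exchange (2.3) strictly decreases both $\|x-y\|$ and $\|x\|^2+\|y\|^2$.

Translating the argument and adding an affine function preserve the four classes, as well as polyhedrality. These operations on $f$ induce operations of the same kind on $f^\bullet$. We call an L-convex function $g$ *normalized* if $g(\mathbf 0)=0$ and its slope is $0$. Any proper L-convex $g$ becomes normalized on passing to $g(q+p)-g(q)-rp_1$, where $q\in\operatorname{dom}g$ is fixed.

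### 2.4. Conjugacy

Section 4 needs two parts of the conjugacy theorems of Murota and Shioura [9, 10]. Section 3 needs neither. The first proof follows the familiar route from gross substitutes to submodularity [1, 3].

**Proposition 2.3.** *Let $f$ be closed and proper. If $f$ is M♮-convex, then $f^\bullet$ is L♮-convex. If $f$ is M-convex, then $f^\bullet$ is L-convex.*

*Proof.* Let $f$ be M♮-convex. As $\varepsilon\downarrow0$, the function $h$ of (C3) increases pointwise to $f^\bullet$, so it suffices to prove (2.2) for $h$. With $d=(p-q-\alpha\mathbf 1)\vee\mathbf 0$, that inequality reads
$$h(q+d)-h(q)\le h(p)-h(p-d). \tag{2.4}$$

For $t\in[0,1]$ put $a=q+td$, $b=p-d+td$, $x=\nabla h(a)$ and $y=\nabla h(b)$. Suppose that $d_i>0$ and $x_i>y_i$ for some $i$, and take $e$ as in (2.3). The vector $b-a=(p-q)\wedge\alpha\mathbf 1$ has $i$th component $\alpha\ge0$ and no larger component, so $\langle b-a,e\rangle\ge0$. Replacing $(x,y)$ by $(x-\beta e,y+\beta e)$ with small $\beta>0$ therefore strictly increases
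$$\langle a,x\rangle+\langle b,y\rangle-f(x)-f(y)-\varepsilon(\|x\|^2+\|y\|^2).$$
This contradicts the maximality of $x$ and $y$. Hence $\langle d,\nabla h(a)\rangle\le\langle d,\nabla h(b)\rangle$, and integration over $t$ gives (2.4).

Now let $f$ be M-convex. Then $f^\bullet$ is submodular, by (2.2) with $\alpha=0$. The second condition in (2.1) follows if $x(N)$ is constant on $\operatorname{dom}f$. Suppose that $x(N)>y(N)$ for some $x,y\in\operatorname{dom}f$. Choose $(u,v)$ minimizing $\|u-v\|$ over the nonempty closed set given by
$$u+v=x+y,\qquad u(N)=x(N),\qquad f(u)+f(v)\le f(x)+f(y).$$
Then $\mathrm{supp}^+(u-v)\ne\emptyset$, and an exchange produces a closer pair in the same set, a contradiction. □

Call a set *bounded modulo $\mathbf 1$* if all differences $p_i-p_j$ are bounded on it.

**Proposition 2.4.** *If $G$ is a polyhedral L-convex function and $\operatorname{dom}G$ is bounded modulo $\mathbf 1$, then $F=G^\bullet$ is a polyhedral M-convex function.*

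*Proof.* By (C2), $F$ is polyhedral. Its effective domain is $H=\{z\mid z(N)=r\}$, where $r$ is the slope of $G$. Let $x,y\in H$ and $i\in\mathrm{supp}^+(x-y)$. For $z\in H$, the value $F(z)$ is the maximum of $\langle v,z\rangle-G(v)$ over the polytope $\{v\in\operatorname{dom}G\mid v_i=0\}$. Since $G$ is polyhedral, this maximum is attained in a finite set $V$ that does not depend on $z$.

For each $z\in H$, the maximizers in this polytope form a compact set, which is closed under $\vee$ and $\wedge$ by submodularity. So there is a greatest maximizer $p$ for $z=x$ and a least maximizer $q$ for $z=y$.

We claim that $p_j\le q_j$ for some $j\in\mathrm{supp}^-(x-y)$. Otherwise, choose $\alpha>0$ with $\alpha\le p_j-q_j$ for all such $j$, and put $d=(q+\alpha\mathbf 1-p)\vee\mathbf 0$. Then $d_i=\alpha$ and $d$ vanishes on $\mathrm{supp}^-(x-y)$, so $\langle d,x-y\rangle>0$. Applying (2.1) to $p$ and $q+\alpha\mathbf 1$ gives $G(p+d)+G(q-d)\le G(p)+G(q)$. This leads to the contradiction
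$$F(x)+F(y)\ge\langle p+d,x\rangle-G(p+d)+\langle q-d,y\rangle-G(q-d)>F(x)+F(y).$$

Take $j$ as claimed and put $e=\chi_i-\chi_j$. As $V$ is finite, for small $\beta>0$ the values $F(x-\beta e)$ and $F(y+\beta e)$ are attained at maximizers for $x$ and for $y$, respectively. Hence
$$F(x-\beta e)\le F(x)+\beta p_j,\qquad F(y+\beta e)\le F(y)-\beta q_j .$$
Adding the two inequalities gives (2.3). □

## 3. Approximation of L-convex Functions

### 3.1. Theorem

**Theorem 3.1.**

(1) *Let $g$ be a closed proper L-convex function. There is a nonincreasing sequence of polyhedral L-convex functions $g_k$ that converges to $g$ at every point of $\mathbb R^n$, and uniformly on every compact subset of $\operatorname{dom}g$.*

(2) *This remains true when $g$ and the $g_k$ are L♮-convex instead of L-convex.*

The proof occupies Section 3.2.

**Remark 3.1.** The theorem contains both Theorem 3.2 and Theorem 3.3 of [8]. Compact subsets may meet the relative boundary of the domain. When the domain itself is compact, the uniformly convergent sequence is also monotone, which is not asserted in [8] (see Remark 3.1 there).

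**Example 3.1.** Let $g(p)=-\sqrt{2-p^2}$ with effective domain $[-\sqrt2,\sqrt2]$, as in [8, Example 3.4]. Its linear interpolant $\hat g$ on the grid $m^{-2}\mathbb Z$ is infinite at $\pm\sqrt2$ for every $m$. The construction below uses $\hat g((1-1/m)p)$ instead, which is finite on the whole interval for $m\ge2$.

### 3.2. Proofs

We may assume that $g$ in part (1) is normalized. We approximate it on sets of the form
$$P=\{p\in\mathbb R^n\mid p_i-p_j\le\gamma_{ij}\ (i,j\in N)\},\qquad 0\le\gamma_{ij}<+\infty. \tag{3.1}$$
Such a set is closed under $\vee$ and $\wedge$. It equals $P^0+\mathbb R\mathbf 1$, where $P^0=\{p\in P\mid p_1=0\}$ is a polytope.

The first lemma rests on the classical description of a sublattice by two coordinates at a time [14].

**Lemma 3.2.** *Let $g$ be a normalized L-convex function. There are sets $P_1\subseteq P_2\subseteq\cdots\subseteq\operatorname{dom}g$ of the form (3.1) such that every compact subset of $\operatorname{dom}g$ lies in some $P_k$.*

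*Proof.* The set $I_{ij}=\{q_i-q_j\mid q\in\operatorname{dom}g\}$ contains $0$. Choose $0\le\gamma^1_{ij}\le\gamma^2_{ij}\le\cdots$ in $I_{ij}$ so that every element of $I_{ij}$ is at most some $\gamma^k_{ij}$. Let $P_k$ be defined by the numbers $\gamma_{ij}^k$. On a compact subset of $\operatorname{dom}g$, each difference $p_i-p_j$ attains its maximum, which belongs to $I_{ij}$. So the subset lies in some $P_k$.

Let $p\in P_k$. For each $i,j$ there is $q^{ij}\in\operatorname{dom}g$ with $q^{ij}_i-q^{ij}_j\ge p_i-p_j$. After a shift along $\mathbf 1$, we have $q^{ij}_j=p_j$ and $q^{ij}_i\ge p_i$. Then $\bigvee_i q^{ij}\ge p$, with equality in component $j$. Therefore $p=\bigwedge_j\bigvee_i q^{ij}$, and this point is in $\operatorname{dom}g$ by submodularity. □

**Lemma 3.3.** *Let $g$ be a closed normalized L-convex function, let $P\subseteq\operatorname{dom}g$ have the form (3.1), and let $\varepsilon>0$. There is a polyhedral L-convex function $G$ of slope $0$ with $\operatorname{dom}G=P$ and $|G-g|\le\varepsilon$ on $P$.*

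*Proof.* Take an integer $m\ge2$ such that every positive $\gamma_{ij}$ is at least $1/m$. Define
$$R_t(p)=\frac{\lfloor(m^2-m)p+t\mathbf 1\rfloor}{m^2},\qquad G(p)=\int_0^1 g(R_t(p))\,dt\quad(p\in P),$$
and let $G=+\infty$ outside $P$. The integrand is a step function of $t$.

(a) *$R_t$ maps $P$ into $P$, so $G$ is finite on $P$.* If $\gamma_{ij}=0$, the constraint $p_i\le p_j$ is preserved because rounding is monotone. If $\gamma_{ij}>0$, then
$$R_t(p)_i-R_t(p)_j\le\Big(1-\frac1m\Big)\gamma_{ij}+\frac1{m^2}\le\gamma_{ij}.$$

(b) *$G$ satisfies (2.1) with $r=0$.* The map $R_t$ commutes with $\vee$ and $\wedge$, so submodularity of $G$ follows from that of $g$ by integration. The integrand has period $1$ in $t$, and replacing $p$ by $p+\alpha\mathbf 1$ only shifts $t$. Hence $G(p+\alpha\mathbf 1)=G(p)$.

(c) *$G$ is convex and polyhedral.* Cover $\mathbb R^n$ by the simplices
$$C=\{p\mid (m^2-m)p=a+w,\ \ 1\ge w_{\sigma(1)}\ge\dots\ge w_{\sigma(n)}\ge0\},$$
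where $a\in\mathbb Z^n$ and $\sigma$ is a permutation of $N$. Put $w_{\sigma(0)}=1$ and $w_{\sigma(n+1)}=0$. For $p\in C$ and $l=0,\dots,n$, the point $R_t(p)$ equals $m^{-2}(a+\chi_{\{\sigma(1),\dots,\sigma(l)\}})$ on an interval of $t\in[0,1)$ of length $w_{\sigma(l)}-w_{\sigma(l+1)}$.

These lengths are affine in $p$. For $p\in P\cap C$, grid points outside $P$ receive length zero by (a). So $G$ is affine on $P\cap C$. Finitely many simplices cover $P^0$, so by (b) the epigraph of $G$ is a finite union of polyhedra. Thus $G$ is closed, convex by Proposition 2.2, and polyhedral by (C2).

(d) *$G$ is close to $g$.* For $p\in P^0$ and $0\le t<1$, we have $R_t(p)\in P^0$ and
$$\|R_t(p)-p\|\le\frac{\|p\|}{m}+\frac{\sqrt n}{m^2}.$$
By Proposition 2.1, $g$ is uniformly continuous on $P^0$. Hence $|G-g|\le\varepsilon$ on $P^0$ for large $m$. The bound extends to $P$, since both functions are invariant along $\mathbf 1$. □

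*Proof of Theorem 3.1.* (1) Take the sets $P_k$ of Lemma 3.2. Let $G_k$ be given by Lemma 3.3 for $P_k$ and $\varepsilon=3^{-k}$, and put $g_k=G_k+2\cdot3^{-k}$. Then $g_k=+\infty$ outside $P_k$, and
$$g+3^{-k}\le g_k\le g+3^{1-k}\quad\text{on }P_k .$$
Since $P_k\subseteq P_{k+1}$, it follows that $g\le g_{k+1}\le g_k$ everywhere. Each compact subset of $\operatorname{dom}g$ lies in $P_k$ for all large $k$, so the convergence on it is uniform. Outside $\operatorname{dom}g$, all the functions equal $+\infty$.

(2) Apply (1) to the lift $\tilde g$. The approximants just constructed have the same slope as $\tilde g$, namely $0$. Their restrictions to $p_0=0$ are therefore polyhedral L♮-convex functions, and they converge to $g$ as required. □

## 4. Approximation of M-convex Functions

### 4.1. Theorem

**Theorem 4.1.**

(1) *Let $f$ be a closed proper M-convex function. There is a nondecreasing sequence of polyhedral M-convex functions $f_k$ that converges to $f$ at every point of $\mathbb R^n$, and uniformly on every compact subset of $\operatorname{dom}f$.*

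(2) *This remains true when $f$ and the $f_k$ are M♮-convex instead of M-convex.*

The proof occupies Section 4.2.

**Remark 4.1.** This contains Theorem 4.2 of [8]. The effective domain is not assumed to be closed or bounded.

### 4.2. Proofs

To apply Dini's theorem we need continuity of $f$ on compact subsets of its domain. By Proposition 2.1, it is enough to enclose such a subset in a polytope on which $f$ is finite. Inequality (4.1) below is an instance of the cone superadditivity studied by Kobayashi, Murota and Weismantel [5].

**Lemma 4.2.** *Let $f$ be a closed proper convex function whose conjugate $g$ is a normalized L-convex function. Every nonempty compact set $S\subseteq\operatorname{dom}f$ lies in a polytope $Q\subseteq\operatorname{dom}f$.*

*Proof.* We have $f(x)\ge\langle\alpha\mathbf 1,x\rangle-g(\alpha\mathbf 1)=\alpha x(N)$ for all $\alpha\in\mathbb R$. So $f\ge0$, and $x(N)=0$ on $\operatorname{dom}f$. For each $A\subseteq N$, let $y^A$ maximize $y(A)$ over $y\in S$. Then
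$$Q=\{x\mid x(N)=0,\ \ x(A)\le y^A(A)\ (A\subseteq N)\}$$
is a polytope containing $S$.

Fix $x\in Q$ and put $\varphi(p)=\langle p,x\rangle-g(p)$. For a nonzero $p\ge\mathbf 0$, let $A=\mathrm{supp}^+(p)$, $\lambda=\min_{i\in A}p_i$ and $p'=p-\lambda\chi_A$. Then $p\vee\lambda\mathbf 1=p'+\lambda\mathbf 1$ and $p\wedge\lambda\mathbf 1=\lambda\chi_A$, so (2.1) gives
$$g(p)\ge g(p')+g(\lambda\chi_A). \tag{4.1}$$
Consequently,
$$\varphi(p)\le\varphi(p')+\langle\lambda\chi_A,y^A\rangle-g(\lambda\chi_A)\le\varphi(p')+f(y^A).$$

The vector $p'$ is nonnegative and has smaller support than $p$. Repeating the step until we reach $\varphi(\mathbf 0)=0$ gives $\varphi(p)\le\sum_{A\subseteq N}f(y^A)$. This bound holds for all $p\in\mathbb R^n$, because $\varphi$ is invariant along $\mathbf 1$. By (C1), $f(x)=\sup\varphi<+\infty$. □

*Proof of Theorem 4.1.* (1) By Proposition 2.3, $g=f^\bullet$ is L-convex. The rest of part (1) uses only this property of the closed proper convex function $f$. After translating $f$ and adding an affine function, we may assume that $g$ is normalized.

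Let $g_k$ be the sequence constructed in the proof of Theorem 3.1, and put $f_k=g_k^\bullet$. The domain $P_k$ of $g_k$ is bounded modulo $\mathbf 1$, so $f_k$ is polyhedral M-convex by Proposition 2.4. Since $g_k$ decreases to $g$ at every point, the sequence $f_k$ is nondecreasing, and for every $x$,
$$\sup_k f_k(x)=\sup_p\Big\{\langle p,x\rangle-\inf_k g_k(p)\Big\}=g^\bullet(x)=f(x).$$

Let $S\subseteq\operatorname{dom}f$ be nonempty and compact, and take $Q$ from Lemma 4.2. The functions $f$ and $f_k\le f$ are finite on $Q$, hence continuous on $Q$ by Proposition 2.1. By Dini's theorem, the convergence is uniform on $Q$, and so on $S$.

(2) Define $\bar f(x_0,x)=f(x)$ if $x_0=-x(N)$, and $\bar f(x_0,x)=+\infty$ otherwise. The conjugate of $\bar f$ is $f^\bullet(p-p_0\mathbf 1)$. This is the lift of $f^\bullet$, which is L-convex by Proposition 2.3. The argument of (1) therefore applies to $\bar f$ and gives polyhedral M-convex functions $\bar f_k$.

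Put $f_k(x)=\bar f_k(-x(N),x)$. For $i\in N$, the exchange property of $\bar f_k$ gives (2.3) for $f_k$, with the added coordinate corresponding to $j=0$. So $f_k$ is polyhedral M♮-convex. Monotonicity and both convergence assertions pass from $\bar f_k$ to $f_k$ through the linear map $x\mapsto(-x(N),x)$. □
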